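# Nearly Optimal Multisections of Boxes for Kite, Taylor and Bernstein Bounds of Analytic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the best decomposition of a box for proving a lower bound on a real analytic function of several variables. Subboxes may be bounded by kites with a fixed number of centers, or by Taylor or Bernstein forms of fixed order. A small linear program assigns an optimal box to each point, and these boxes are shown to fit together. The resulting multisection is within a factor $O(\log^d(1/\varepsilon))$ of every cover, where $d$ is the fixed dimension and $\varepsilon$ the tolerance. Recursive bisection cannot always do as well with the same bounds, whatever its cutting points and directions. For an explicit polynomial it needs at least $\varepsilon^{-13/24}$ boxes where $\varepsilon^{-1/2}$ suffice, up to logarithms. In high dimension the ratio of the exponents can be of order $\log d$ at least.

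**Key words:** Centered form, convergence order, global optimization, interval branch-and-bound method, kite, optimal multisection.

## 1. Introduction

We consider the problem

$$\text{(Pb 1)}\qquad f^*=\min_{x\in X}f(x),\qquad X=[0,1]^d,$$

where $f$ is real analytic on a neighborhood of $X$. To prove that $f\ge f^*-\varepsilon$, an interval method decomposes $X$ into boxes and bounds $f$ on each of them. We ask how few boxes suffice, and how to find them.

Lagouanelle and Soubry [15] proposed that the cuts be chosen optimally for the bounding method in use. For one variable and a fixed enclosure of the derivative, they proved that an optimal multisection exists and is unique under a mild condition. In several variables one must also choose the shapes of the boxes and the way they are assembled. Selection rules for directions [7] and multisection schemes [2, 6] have been compared through convergence estimates and experiments, and the cluster of boxes near a minimizer has been estimated [8]. These works give no comparison with the best decomposition. Such a comparison is known in Lipschitz optimization, where the cost is governed by $\int_X(f-f^*+\varepsilon)^{-d}$ [1, 12, 19]. In that setting one slope bound serves everywhere, and no shape has to be chosen.

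Here enclosures are recomputed on each box and all shapes are allowed. For the three families of bounds defined in Section 2 we prove two results.

The first (Theorem 1) identifies the optimum. Let $v(x)$ be the largest product of radii for which no nonconstant term of a Taylor polynomial of $f$ at $x$ exceeds $f(x)-f^*+\varepsilon$. An explicit algorithm decomposes $X$ into $O(\int_X dx/v)$ boxes, on each of which the plain mean value form succeeds. No family of boxes does better by more than a factor $O(\log^d(1/\varepsilon))$, even if the boxes overlap and the stronger bounds are used. For polynomials, after normalization, the constants depend only on the degree, the dimension and the order of the bounds.

The second (Theorem 2) shows that this optimum is in general out of reach of recursive cuts parallel to the axes. There are fixed polynomials on which every such scheme has a worse order of convergence, and the ratio of the orders is unbounded with $d$.

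Both results concern elimination by these lower bounds. Monotonicity tests, Newton steps and bounds that exploit convexity or a particular expression of $f$ are not covered.

Several tools come from elsewhere. Boxes adapted to Taylor coefficients are used in complex analysis [17], and the covering step follows Hörmander's slowly varying metrics [14, Section 1.4]. Lemma 1 is a Bautin ideal argument in the manner of [9]. Counting subdivision cells by an integral is known as continuous amortization [4]. Hershberger, Suri and Tóth [13] built subdivisions into $N$ boxes whose refinements by bisection have $N^\beta$ pieces, with exponents $\beta$ tending to $(1+\sqrt5)/2$ as $d$ grows. Those subdivisions are not tied to an objective function. Our lower bound uses an adversary, as do comparisons of decision trees with subcube partitions [16], and borrows the halving pattern of lower bounds for online covering [3].

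Section 2 defines the bounds and Section 3 constructs the multisection. Proofs are collected in Section 4. Section 5 derives a minimization algorithm and the optimal order of convergence.

We use the following notation.

- A box $Y=Y_1\times\dots\times Y_d\subseteq X$ is closed and has nonempty interior. Two boxes *overlap* if their interiors meet.
- $a_\alpha(x)=\partial^\alpha f(x)/\alpha!$ for a multi-index $\alpha$, and $e_i$ is the $i$th unit vector.
- Products and inequalities of vectors are componentwise. The maximum norm is $\|\cdot\|$, and $|r|$ is the sum of the entries of a vector $r\ge0$.
- For $\varepsilon>0$ we put $z=f^*-\varepsilon$ and $g=f-z$, so that $g\ge\varepsilon$ on $X$.

## 2. Kites and Other Forms

### 2.1. THREE LOWER BOUNDS

Fix an integer $k\ge1$. A box $Y$ is *certified* if it satisfies at least one of the following conditions.

**(C1) Kite.** There are enclosures $[L_i,U_i]\supseteq\partial_if(Y)$ and at most $k$ centers $c\in Y$ such that, at every $y\in Y$, one of the cones

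$$f(c)+\sum_i\min\{L_i(y_i-c_i),\,U_i(y_i-c_i)\}$$

is at least $z$.

**(C2) Taylor form.** Let $c$ be the midpoint of $Y$ and $w$ its vector of half-widths. For some order $1\le l\le k$,

$$g(c)\ge\sum_{1\le|\alpha|<l}|a_\alpha(c)|\,w^\alpha+\sum_{|\alpha|=l}\max_Y|a_\alpha|\;w^\alpha .$$

**(C3) Bernstein form.** The function $g$ is a nonnegative linear combination of products of at most $k$ factors, each of the form $y_i-\min Y_i$ or $\max Y_i-y_i$.

Each cone in (C1) lies below $f$ on $Y$. For $d=1$, with the endpoints among the centers, the maximum of the cones is the lower boundary of a generalized kite [15, 18]. Condition (C2) with $l=1$ is the mean value form, and it implies (C1) with one center. Condition (C3) holds for a polynomial with nonnegative Bernstein coefficients, if $k$ is at least the total degree of the basis.

If a kite of $Y$ is at least $z$ on a subbox $Y'$, then $Y'$ satisfies (C1). Indeed, moving each center to its nearest point in $Y'$ does not lower its cone on $Y'$. Thus the boxes removed by kite pruning are also certified.

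### 2.2. COVERS, MULTISECTIONS AND BISECTION TREES

A *multisection* is a cover of $X$ by boxes that do not overlap. A *bisection tree* starts from $X$ and repeatedly splits a box by a hyperplane $x_i=\tau$, with $i$ and $\tau$ chosen freely. Splitting a box by several parallel cuts, or in several directions at once, is a sequence of such steps.

We write $N_{\rm cov}(\varepsilon)$, $N(\varepsilon)$ and $T(\varepsilon)$ for the least number of certified boxes forming a cover, a multisection, and the leaves of a bisection tree. These numbers do not increase with $\varepsilon$, and

$$N_{\rm cov}(\varepsilon)\le N(\varepsilon)\le T(\varepsilon).$$

## 3. Multisections from Optimal Radii

### 3.1. OPTIMAL RADII

Choose $q\ge2$ and $R\ge1$ such that, with $\mathcal A=\{\alpha:1\le|\alpha|\le q\}$,

$$|a_\alpha(x)|\le R^{|\alpha|}\max\{|a_\beta(x)|:\beta\in\mathcal A,\ \beta\le\alpha\}\qquad(x\in X,\ \alpha\ne0).\tag{1}$$

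For a polynomial of degree at most $q$ one can take $R=1$. Lemma 1 shows that $q$ and $R$ exist for every analytic $f$. From now on, the positive constants $c$ and $C$ depend only on $d,k,q,R$, unless stated otherwise.

For $\rho\in[0,1]^d$ put

$$m(x,\rho)=\max_{\alpha\in\mathcal A}|a_\alpha(x)|\,\rho^\alpha .$$

DEFINITION 1. Radii $\rho\in\,]0,1]^d$ are *admissible* at $x$ if $m(x,\rho)\le g(x)$. The *optimal radii* $\rho(x)$ are the admissible radii that maximize $(\rho_1\cdots\rho_d,\rho_1,\dots,\rho_d)$ lexicographically. We set

$$v(x)=\prod_i\rho_i(x),\qquad I(\varepsilon)=\int_X\frac{dx}{v(x)} .$$

In the variables $s_i=\ln\rho_i$ this is a linear program, with constraints

$$s_i\le0,\qquad\langle\alpha,s\rangle\le\ln\frac{g(x)}{|a_\alpha(x)|}\quad(\alpha\in\mathcal A,\ a_\alpha(x)\ne0).\tag{2}$$

It is feasible and the upper level sets of $\sum s_i$ are compact, so $\rho(x)$ exists and is unique. Dividing radii by $K\ge1$ divides $m$ by at least $K$. Hence

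$$m(x,\rho)\le Kg(x)\ \Longrightarrow\ v(x)\ge K^{-d}\rho_1\cdots\rho_d.\tag{3}$$

Finally let $H=\max\{|a_\alpha(x)|:\alpha\in\mathcal A,\ x\in X\}$ and $\Lambda=\ln(e+H/\varepsilon)$. The radii $\rho_i=e^{-\Lambda}$ are admissible everywhere, so $I(\varepsilon)$ is finite.

### 3.2. ASSEMBLING THE BOXES

Let $\theta>0$ be a small constant, depending only on $d,q,R$, to be fixed in Section 4.2. Let $\ell_i(x)$ be the largest power of $2$ not exceeding $\theta\rho_i(x)/2$. Let $D(x)$ be a product of dyadic intervals of lengths $\ell_i(x)$ that contains $x$.

The *cells of $x$* are the dyadic boxes in $X$ with sides $\ell_i(x)/2$ that intersect $D(x)$. There are at most $4^d$ of them. Exactly $2^d$ lie in $D(x)$, and the others surround it.

**Algorithm** Building the multisection at level $z$

Step 1. Let $\mathcal D=\emptyset$ and put any point of $X$ in the working list $\mathcal L$.

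Step 2. If $\mathcal L$ is empty, stop. Otherwise remove a point $x$ from $\mathcal L$. If $x$ lies in a box of $\mathcal D$, repeat Step 2.

Step 3. Solve (2). Output the cells of $x$ that lie in $D(x)$ and are not contained in a box of $\mathcal D$. Add $D(x)$ to $\mathcal D$, add the midpoints of all cells of $x$ to $\mathcal L$, and go to Step 2.

The difficulty is that nearby points might prefer long boxes in different directions, which would cut each other into many pieces. We shall see that this cannot happen, because a local optimum of (2) is global.

## 4. Theoretical Results

### 4.1. A LOWER BOUND FOR ALL COVERS

LEMMA 1. *For every $f$ analytic near $X$ there are $q$ and $R$ satisfying (1).*

*Proof.* Extend $f$ holomorphically to a neighborhood of $\overline\Omega$, where $\Omega\supset X$ is a product of bounded open rectangles of $\mathbb C$. By Frisch's theorem [10], the germs of holomorphic functions on a compact semianalytic Stein set, such as $\overline\Omega$, form a Noetherian ring. In the polynomial ring over it, the ideal generated by all $a_\alpha\xi^\alpha$ with $\alpha\ne0$ is therefore generated by those with $|\alpha|\le q$, for some $q\ge2$. Comparing coefficients of $\xi^\alpha$ gives

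$$a_\alpha=\sum_{\beta\in\mathcal A,\ \beta\le\alpha}h_\beta a_\beta,\qquad h_\beta\in\mathcal O(\Omega).$$

Finitely generated ideals of the Fréchet algebra $\mathcal O(\Omega)$ are closed, since $\Omega$ is Stein [11, Chapter VIII]. By the open mapping theorem the $h_\beta$ can thus be chosen with $\max_X|h_\beta|\le C'\sup_\Omega|a_\alpha|$. Only finitely many sets $\{\beta\in\mathcal A:\beta\le\alpha\}$ occur, so $C'$ can be taken independent of $\alpha$. By Cauchy's inequalities, $\sup_\Omega|a_\alpha|$ grows at most exponentially in $|\alpha|$. This proves (1). ∎

LEMMA 2. *Let $\theta_0=1/(2R)$, $x\in X$, $\rho\in[0,1]^d$ and $m=m(x,\rho)$.*

(a) *If $y=x+\rho\xi\in X$ and $\|\xi\|\le\theta_0$, then for $0\le|\beta|\le q$,*

$$|a_\beta(y)-a_\beta(x)|\,\rho^\beta\le C\|\xi\|m,\qquad|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le C\|\xi\|^2m .$$

(b) *If $\sigma\in\{-1,1\}^d$ and the set $O=\{x+\rho\sigma\xi:\xi\in[0,\theta_0]^d\}$ lies in $X$, then $m\le C\max_O|f-f(x)|$.*

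*Proof.* By (1), and since $\rho\le1$,

$$|a_\alpha(x)|\,\rho^\alpha\le R^{|\alpha|}m(x,\rho)\qquad\text{for all }\alpha\ne0.\tag{4}$$

The series $F(\xi)=\sum_{\alpha\ne0}a_\alpha(x)\rho^\alpha\xi^\alpha$ therefore converges for $\|\xi\|<1/R$. By analytic continuation along segments it represents $f(x+\rho\xi)-f(x)$. For $\|\xi\|\le\theta_0$ its derivatives of order at most $q+1$ are bounded by $Cm$, which gives (a).

For (b) assume $m>0$. The coefficients $b_\alpha$ of $F/m$ satisfy $|b_\alpha|\le R^{|\alpha|}$ and $\max_{\mathcal A}|b_\alpha|=1$. Such arrays form a compact set in the product topology. On this set the maximum of $|\sum b_\alpha(\sigma\xi)^\alpha|$ over $[0,\theta_0]^d$ is continuous and positive, hence bounded below by a positive constant. ∎

The next lemma is the only property of the three bounds that our lower estimates use.

LEMMA 3. *Let $Y$ be certified. There are sets $E_i\subset Y_i$ of at most $k+2$ points, containing the endpoints of $Y_i$, such that for every $x\in Y$,*

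$$m(x,\delta)\le Cg(x),\qquad\text{where }\delta_i=\operatorname{dist}(x_i,E_i).$$

*Proof.* Let $E_i$ consist of the endpoints of $Y_i$ and, in case (C1), the $i$th coordinates of the centers. The set $B=\prod[x_i-\delta_i,x_i+\delta_i]$ lies in $Y$. Since $g>0$, it is enough by Lemma 2(b) to prove $g\le Cg(x)$ on one orthant of $B$.

*Case (C3).* On $B$ each factor is at most twice its value at $x$. So $g\le2^kg(x)$ on $B$.

*Case (C2).* Let $b_\alpha$ be the term of index $\alpha$ on the right of (C2), and write $x=c+w\xi$. Taylor's formula gives

$$g(x)\ge\sum_\alpha b_\alpha(1-|\xi^\alpha|)\ge(1-|\xi_i|)\sum_{\alpha_i>0}b_\alpha .$$

Taylor's formula for $\partial_if$ gives $w_i|\partial_if|\le\sum\alpha_ib_\alpha\le k\sum_{\alpha_i>0}b_\alpha$ on $Y$. As $\delta_i=w_i(1-|\xi_i|)$, we get $\delta_i|\partial_if|\le kg(x)$ on $Y$. Hence $g\le(1+kd)g(x)$ on $B$.

*Case (C1).* Reversing axes if necessary, assume $L_i+U_i\ge0$. Put $\lambda_i=\max\{0,-L_i\}\le U_i$. We claim that

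$$\lambda_i\delta_i\le Cg(x).\tag{5}$$

Assume $\lambda_i\delta_i>0$ and let $\gamma(s)=g(x+s\delta_ie_i)$ for $|s|\le1$. Since $|\partial_if|\le U_i$ on $Y$, Lemma 2(b) gives $m(x,\delta_ie_i)\le CU_i\delta_i$. By Lemma 2(a), for a small constant $s_0>0$,

$$\gamma(s_0)+\gamma(-s_0)-2\gamma(0)\le Cs_0^2U_i\delta_i\le s_0U_i\delta_i/4.\tag{6}$$

Take a cone that is at least $z$ at the parameter $s_0/2$, and subtract $z$ from it. No center has its $i$th coordinate strictly inside the segment. We therefore obtain an affine function $\kappa\le\gamma$ on $[-1,1]$, with $\kappa(s_0/2)\ge0$ and slope $-\lambda_i\delta_i$ or $U_i\delta_i$.

With the first slope, $\gamma(0)\ge\kappa(0)\ge s_0\lambda_i\delta_i/2$. With the second, $\gamma(s_0)\ge s_0U_i\delta_i/2$, and (6) gives $\gamma(0)\ge s_0U_i\delta_i/8$. Both prove (5).

Finally $\partial_if\ge-\lambda_i$ on $Y$. So $g(y)\le g(x)+\sum\lambda_i\delta_i\le Cg(x)$ for all $y\in B$ with $y\le x$. ∎

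PROPOSITION 1. $N_{\rm cov}(\varepsilon)\ge c\,I(\varepsilon)/\Lambda^d$.

*Proof.* Let $Y$ be certified, $x\in Y$, and $\eta=e^{-\Lambda}$. Put $\rho_i=\max\{\delta_i,\eta\}$, with $\delta$ as in Lemma 3. For $\alpha\in\mathcal A$, either $\rho^\alpha=\delta^\alpha$, or $|a_\alpha(x)|\rho^\alpha\le H\eta\le\varepsilon$. Hence $m(x,\rho)\le Cg(x)$, and (3) gives

$$\int_Y\frac{dx}{v(x)}\le C\prod_i\int_{Y_i}\frac{dx_i}{\max\{\operatorname{dist}(x_i,E_i),\eta\}}\le C\,\bigl(2(k+1)(1+\Lambda)\bigr)^d .$$

Now sum over the boxes of a cover. ∎

### 4.2. THE OPTIMAL BOXES FIT TOGETHER

LEMMA 4. *If $\theta$ is small enough, then for all $x,y\in X$ with $|y_i-x_i|\le\theta\rho_i(x)$ for every $i$,*

$$2^{-1/2}\le\rho_i(y)/\rho_i(x)\le2^{1/2}\qquad(i=1,\dots,d).$$

*Proof.* We first replace the lexicographic objective by a linear one. For each $\mathcal S\subseteq\mathcal A$ fix finitely many nonzero generators of the cone

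$$\Gamma_{\mathcal S}=\{u:\langle\alpha,u\rangle\le0\text{ for all }\alpha\in\mathcal S\}.$$

Take $\omega=(1+\tau,1+\tau^2,\dots,1+\tau^d)$, with $\tau>0$ so small that for every generator $u$, the number $\langle\omega,u\rangle$ has the lexicographic sign of $(\sum u_i,u_1,\dots,u_d)$. The vector $\omega$ depends only on $d$ and $q$.

Let $s(x)=\ln\rho(x)$, and let $\mathcal S\subseteq\mathcal A$ be the set of normals of the constraints (2) that are active at $s(x)$. Every nonzero $u\in\Gamma_{\mathcal S}$ is a feasible direction, so its lexicographic sign is negative. Hence $\langle\omega,\cdot\rangle$ is negative on the generators, and thus on $\Gamma_{\mathcal S}\setminus\{0\}$.

This has two consequences. First, $s(x)$ maximizes $\langle\omega,s\rangle$ under (2), for every $x$. Second,

$$\|u\|\le C\max\Bigl\{-\langle\omega,u\rangle,\ \max_{\alpha\in\mathcal S}\langle\alpha,u\rangle\Bigr\}\qquad(u\in\mathbb R^d),\tag{7}$$

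because the maximum is positive on the unit sphere and only finitely many sets $\mathcal S$ occur.

Write $\rho=\rho(x)$ and $u=s(y)-s(x)$. Since $m(x,\rho)\le g(x)$, Lemma 2(a) shows that for small $\theta$ the ratios

$$|a_\alpha(x)|\rho^\alpha/g(x)\quad\text{and}\quad|a_\alpha(y)|\rho^\alpha/g(y)\qquad(\alpha\in\mathcal A)$$

differ by at most $C\theta$. Therefore $e^{-C\theta}\rho$ is admissible at $y$, and the optimality of $s(y)$ gives $-\langle\omega,u\rangle\le C\theta$.

If the first ratio equals $1$, the second is at least $1-C\theta$. The admissibility of $\rho(y)$ then gives $\langle\alpha,u\rangle\le C\theta$. If $\rho_i=1$, then $u_i\le0$. This covers all active constraints, so $\|u\|\le C\theta$ by (7). ∎

PROPOSITION 2. *For small enough $\theta$, the algorithm stops and outputs a multisection of at most $CI(\varepsilon)$ boxes, after at most as many executions of Step 3. Each box satisfies the inequality (C2) for every order $l$. Moreover $g\ge\frac34g(x)$ on $D(x)$.*

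*Proof.* Suppose $D(x')$ has a point $y$ in common with a cell of $x$. Lemma 4 applies to $x,y$ and to $x',y$. Hence $\rho(x')\ge\rho(x)/2$, and so $\ell(x')\ge\ell(x)/2$. Since all intervals are dyadic,

$$\text{a cell of }x\text{ that overlaps }D(x')\text{ is contained in }D(x').\tag{8}$$

It follows that the output boxes do not overlap, and that their union is the union of $\mathcal D$. Each execution of Step 3 outputs at least one cell, namely a cell containing $x$.

An output cell $Y$ of $x$ has sides greater than $\theta\rho_i(x)/8$, and $v\le2^{d/2}v(x)$ on $Y$. Thus $\int_Ydy/v(y)\ge c$. At most $CI(\varepsilon)$ boxes are therefore output, and the algorithm stops.

At the end, for every point $x$ treated in Step 3, the midpoint of each cell of $x$ lies in a box of $\mathcal D$. By (8) the whole cell does. The union of $\mathcal D$ is thus open in $X$. It is also closed and nonempty, so it equals $X$.

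For $y\in D(x)$ and small $\theta$, Lemma 2(a) gives $g(y)\ge\frac34g(x)$ and $m(y,\rho(x))\le2g(x)$. By (4), the right side of (C2) for an output cell of $x$ is at most

$$2g(x)\sum_{\alpha\ne0}(R\theta)^{|\alpha|}.$$

For small $\theta$ this is less than $\frac34g(x)$, so (C2) holds. ∎

Propositions 1 and 2 together determine the best decomposition up to the factor $\Lambda^d$.

(MAIN) THEOREM 1. *Let $f$ be real analytic near $[0,1]^d$, and let boxes be certified by (C1), (C2) or (C3) with a fixed $k$. For every $\varepsilon>0$, the algorithm builds a multisection certified by the mean value form, whose number of boxes $N_{\rm alg}(\varepsilon)$ satisfies*

$$c\,\frac{I(\varepsilon)}{\Lambda^d}\le N_{\rm cov}(\varepsilon)\le N(\varepsilon)\le N_{\rm alg}(\varepsilon)\le C\,I(\varepsilon).$$

*The constants depend only on $d,k,q,R$. For polynomials they depend only on $d$, $k$ and the degree.*

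EXAMPLE. For $f=x_1\cdots x_d$, one cone centered at the origin certifies $X$, so $N(\varepsilon)=1$. The constraint of index $(1,\dots,1)$ gives $v\le\varepsilon+x_1\cdots x_d$, whence $I(\varepsilon)\ge c\Lambda^d$ as $\varepsilon\to0$. The power $\Lambda^d$ in the first inequality is therefore sharp.

### 4.3. COMPARISON WITH BISECTION

We now build polynomials from polytopes. Let $P\subset\mathbb R_+^n$ be a nonempty rational polytope with $0\notin P$. There are a finite set $A\subset\mathbb N^n$ and an integer $Q\ge1$ such that

$$P+\mathbb R_+^n=\{r\ge0:\langle a,r\rangle\ge Q\text{ for all }a\in A\}.$$

Put $\varphi(r)=\min_{a\in A}\langle a,r\rangle/Q$. For $r\ge0$ and $\lambda\ge0$, we have $\varphi(r)\ge\lambda$ if and only if $r\ge\lambda p$ for some $p\in P$. In $d=2n$ variables define

$$u_j=x_{2j}-x_{2j-1},\qquad f_P(x)=\sum_{a\in A}u^{2a}.$$

Then $f_P^*=0$, and if $|u_j|=2^{-r_j}$ for all $j$,

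$$2^{-2Q\varphi(r)}\le f_P(x)\le\operatorname{card}A\cdot2^{-2Q\varphi(r)}.\tag{9}$$

In this subsection $f=f_P$ and $\varepsilon=2^{-2Qt}$, where $t$ is a positive integer. Constants may depend on $A$, $Q$ and $k$, but not on $t$.

LEMMA 5. *If $|p|\le S$ on $P$, then $N_{\rm alg}(\varepsilon)\le C(St+1)^n2^{St}$.*

*Proof.* Let $x$ have $|u_j|=2^{-r_j}>0$ for all $j$. Put $\lambda=\min\{t,\varphi(r)\}$, so that $g(x)\ge2^{-2Q\lambda}$. Choose $p\in P$ with $\lambda p\le r$. Let $\nu_j=\lfloor\lambda p_j\rfloor$ and $\rho_{2j-1}=\rho_{2j}=2^{-\nu_j}$.

On the complex polydisc with center $x$ and radii $\rho$ we have $|u_j|\le6\cdot2^{-\lambda p_j}$, hence $|f|\le C2^{-2Q\lambda}$. Cauchy's inequalities give $m(x,\rho)\le Cg(x)$. By (3), $1/v(x)\le C4^{|\nu|}$.

The point $x$ lies in the set $\{|u_j|\le2^{-\nu_j}\text{ for all }j\}$, whose volume is at most $2^{n-|\nu|}$. Therefore

$$I(\varepsilon)\le C\sum_{|\nu|\le St}2^{|\nu|},$$

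and Theorem 1 concludes the proof. ∎

For the lower bound we use a game. A *position* is a vector $r\in\mathbb N^n$ together with a set $J$ of *stopped* indices. Initially $r=0$ and $J=\emptyset$. In a *move*, the opponent adds $1$ to some $r_j$ with $j\notin J$. We may reply by raising entries outside $J$ to integer values at most $t$, and then enlarging $J$. A position is *safe* if

- (S1) some $p\in P$ satisfies $tp_j\le r_j$ for all $j\in J$;
- (S2) $\varphi(r)<t-C_0$, where $C_0$ is the constant of the next lemma.

A *region* of the position is a set $Z=Z_1\times\dots\times Z_n$ built from dyadic intervals $\Delta_j\subseteq[0,1]$ of lengths $2^{-r_j}$. For $j\notin J$ we take $Z_j=\Delta_j\times\Delta_j$. For $j\in J$, $Z_j$ is the single point $(\min\Delta_j,\max\Delta_j)$.

LEMMA 6. *There is a constant $C_0>0$ such that no certified box contains a region of a safe position.*

*Proof.* Let a certified box $Y$ contain a region $Z$ of a position satisfying (S1). Take the sets $E_i$ of Lemma 3. For $j\notin J$, some point of $\Delta_j$ is at distance at least $c_12^{-r_j}$ from $E_{2j-1}\cup E_{2j}$, where $c_1=1/(4k+10)$. Choose $x\in Z$ with both $x_{2j-1}$ and $x_{2j}$ equal to that point.

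Then $u_j(x)=0$ for $j\notin J$, so (S1) gives $|u_j(x)|\le2^{-tp_j}$ for all $j$. Hence $g(x)\le C\varepsilon$.

Obtain $y\in Y$ from $x$ by adding $\theta_0c_12^{-r_j}$ to $x_{2j}$ for each $j\notin J$. Lemmas 2(a) and 3 give $f(y)\le Cg(x)\le C\varepsilon$. On the other hand $|u_j(y)|\ge\theta_0c_12^{-r_j}$ for every $j$, so $f(y)\ge c\,2^{-2Q\varphi(r)}$. Thus $\varphi(r)\ge t-C_0$ for a constant $C_0$, and (S2) fails. ∎

LEMMA 7. *Suppose a deterministic strategy keeps the position, taken after our reply, safe as long as fewer than $M$ moves have been made. Then*

$$T(\varepsilon)\ge\frac{2^M}{(17(M+t))^n}.$$

*Proof.* Take a bisection tree with certified leaves. We descend it while playing the game, and keep a region $Z$ inside the current box. Initially $Z=X$.

Consider a cut $x_i=\tau$ with $i\in\{2j-1,2j\}$. If $j\notin J$ and $\tau$ is interior to $\Delta_j$, replace $\Delta_j$ by one of its halves, chosen by a coin toss. This is a move. Let the strategy reply, realize its raises by taking left halves, and examine the same cut again. In every other case $Z$ lies on one side of the cut, and we pass to that child, the left one in case of a tie. After the $M$th move we stop all indices.

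The descent ends in a leaf containing $Z$. By Lemma 6 exactly $M$ moves have then been made. So each of the $2^M$ sequences of tosses leads to a leaf, and it remains to count those leading to a given leaf $Y$.

Let $\Delta'_j$ be the interval produced by the last move on $j$, or $[0,1]$ if there was none. These intervals determine the tosses, since every move on $j$ selects the half containing $\Delta'_j$.

If there was a move on $j$, the dyadic parent of $\Delta'_j$ has in its interior the value $\tau$ of a cut $x_i=\tau$ on the path to $Y$. The side $Y_i$ meets this parent and lies on one side of $\tau$. So the parent contains one of the four endpoints of $Y_{2j-1}$ and $Y_{2j}$. This leaves at most $16$ choices of $\Delta'_j$ of each length. No entry of $r$ exceeds $M+t$, so there are at most $16(M+t)+1$ choices for each $j$. ∎

(MAIN) THEOREM 2. *Let boxes be certified by (C1), (C2) or (C3) with any fixed $k$, and let $\varepsilon\to0$.*

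(1) *Let $u_1,u_2,u_3,u'_1,u'_2,u'_3$ be the six differences $x_{2j}-x_{2j-1}$ on $[0,1]^{12}$, and*

$$f=\sum_{i=1}^3(u_iu'_i)^6+(u_1u_2u_3)^4+(u'_1u'_2u'_3)^4+\sum_{i<j}\bigl((u_iu_j)^{12}+(u'_iu'_j)^{12}\bigr).$$

*Then $N_{\rm alg}(\varepsilon)\le C\varepsilon^{-1/2}\Lambda^6$, whereas $T(\varepsilon)\ge c\,\varepsilon^{-13/24}\Lambda^{-6}$.*

(2) *For every integer $h\ge1$ there are a polynomial in $d=h2^{h+3}$ variables and a number $\mu_0>0$ such that*

$$N_{\rm alg}(\varepsilon)\le\varepsilon^{-\mu_0+o(1)},\qquad T(\varepsilon)\ge\varepsilon^{-\frac{h+2}{16}\mu_0+o(1)}.$$

*Proof.* Both $I$ and $T$ are monotone in $\varepsilon$, and the proof of Lemma 5 bounds $I$. It is therefore enough to treat large $t$ in an arithmetic progression.

(1) Let $P$ be the hexagon of vectors $(p,p')\in\mathbb R_+^3\times\mathbb R_+^3$ with $p_i+p'_i=2$ and $\sum p_i=3$. A vector $(r,r')\ge0$ dominates a point of $P$ exactly when one can choose numbers $p_i\in[\max\{0,2-r'_i\},\min\{2,r_i\}]$ with sum $3$. This is equivalent to

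$$r_i+r'_i\ge2,\qquad\sum r_i\ge3,\qquad\sum r'_i\ge3,\qquad r_i+r_j\ge1,\qquad r'_i+r'_j\ge1\quad(i<j).$$

With $Q=6$ we obtain the stated polynomial, and $\varepsilon=2^{-12t}$. Lemma 5 with $S=6$ gives the upper bound.

Let $t$ be even. We do nothing until some entry reaches $t/2$. Up to then $\varphi\le t/2$ and the position is safe. By symmetry assume that this entry is $r_1$, and consider the point

$$(p,p')=\bigl(0,\tfrac32,\tfrac32;\ 2,\tfrac12,\tfrac12\bigr)\in P.$$

We stop each of the other five entries when it reaches its target, the corresponding entry of $t(p,p')$. Then (S1) always holds.

The five targets add up to $6t$, and at least $t/2$ moves were spent on $r_1$. While fewer than $M=\lfloor13t/2-15C_0\rfloor$ moves have been made, one of the five entries is thus more than $3C_0$ below its target. Now

$$\varphi\le\min\Bigl\{\frac{r_2+r'_2}2,\ \frac{r_3+r'_3}2,\ \frac{r'_1+r'_2+r'_3}3\Bigr\}.$$

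Each of the three means equals $t$ at the targets, and each of the five entries occurs in one of them. So (S2) holds, and Lemma 7 gives the lower bound.

(2) *The polytope.* Take $4h$ columns, of which $2h$ carry the label $0$ and $2h$ the label $1$. The indices are the pairs $(w,s)$ of a word $w\in\{0,1\}^h$ and a column $s$. Thus $n=4h2^h$. We write $r(W)$ for the sum of $r$ over a set $W$ of indices.

For a sequence $\sigma=(s_1,\dots,s_l)$ of distinct columns, with $0\le l\le h$, define

- $V(\sigma)$, the set of $(w,s)$ such that $s$ does not occur in $\sigma$ and $w$ begins with the labels of $s_1,\dots,s_l$;
- $W_i(\sigma)$, for $i\le l$, the part of $V(s_1,\dots,s_{i-1})$ lying in column $s_i$.

These sets are pairwise disjoint. Put $b_i=(h+i-1)/(2h)$, so that $\frac12=b_1<\dots<b_h<1$.

For $\sigma$ of length $h$, let $P_\sigma$ consist of the vectors $p\ge0$ that equal $1$ at each of the $3h$ indices of $V(\sigma)$, satisfy $p(W_i(\sigma))=b_i$ for every $i$, and vanish elsewhere. Let $P$ be the convex hull of all the $P_\sigma$. Then $|p|\le4h$ on $P$, and Lemma 5 gives the upper bound with $\mu_0=2h/Q$.

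We claim that, for $\sigma$ of any length $l$ and $p\in P$,

$$p(W_i(\sigma))\le b_i\ \text{ for all }i\le l\quad\Longrightarrow\quad p(V(\sigma))\ge3h.\tag{10}$$

Write $p$ as a convex combination, with positive weights, of points of various $P_{\sigma'}$. Suppose all these $\sigma'$ agree with $\sigma$ before place $i$. The sum over $W_i(\sigma)$ of a point of $P_{\sigma'}$ is

- $b_i$, if $s'_i=s_i$;
- $b_{i'}>b_i$, if $s'_{i'}=s_i$ for some $i'>i$;
- $1>b_i$, if $s_i$ does not occur in $\sigma'$.

So the hypothesis forces $s'_i=s_i$ for all these $\sigma'$. By induction they all extend $\sigma$. Then $V(\sigma')\subseteq V(\sigma)$, which proves (10).

*The strategy.* Let $t$ be a multiple of $4h$. We maintain a sequence $\sigma$, initially empty. The stopped indices will be those of the sets $W_i(\sigma)$, with $r(W_i(\sigma))=b_it$. Whenever $r(V(\sigma))$ reaches $ht/2$ and the length $l$ of $\sigma$ is less than $h$, we reply as follows.

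The digit $w_{l+1}$ splits $V(\sigma)$ into two parts. Choose a value of this digit whose part has sum at most $ht/4$. At least $h$ unused columns carry that label, so in one of them, say $s$, the entries belonging to $V(\sigma)$ add up to at most $t/2$. Raise one of these entries until their sum is $b_{l+1}t$, stop them all, and append $s$ to $\sigma$. The new set $V(\sigma)$ has sum at most $ht/4$.

The value $ht/2$ is first reached after at least $ht/2$ moves. After each of the $h$ replies, at least $ht/4$ further moves are needed to reach it again. Hence $r(V(\sigma))\le ht/2$ during the first

$$M=h(h+2)t/4$$

moves.

For (S1), extend $\sigma$ to a sequence $\sigma'$ of length $h$ and take $p\in P_{\sigma'}$ equal to $r/t$ on the stopped indices.

For (S2), note that $r/t$ belongs to the compact set of vectors $y\ge0$ defined by

$$\|y\|\le1+h(h+2)/4,\qquad y(V(\sigma))\le h/2,\qquad y(W_i(\sigma))=b_i\quad(i\le l).$$

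By (10) no such $y$ dominates a point of $P$, so $\varphi<1$ on this set. There are finitely many $\sigma$. Therefore $\varphi(r)\le(1-\eta)t$ for some $\eta>0$ independent of $t$, and (S2) holds for large $t$.

Lemma 7 now gives $T(\varepsilon)\ge c\,t^{-n}2^{h(h+2)t/4}$, which is the stated bound. ∎

*Remark.* The output boxes satisfy (C1), and so do all their subboxes. Every bisection tree refining our multisection thus has at least $T(\varepsilon)$ leaves. It follows that the worst-case exponent for refining a subdivision into boxes, studied in [13], is unbounded as $d\to\infty$.

## 5. Applications

### 5.1. A GLOBAL OPTIMIZATION ALGORITHM

The algorithm of Section 3.2 needs a level $z<f^*$, but not $f^*$ itself. We assume exact arithmetic and that $q$ and $R$ are known, as they are for polynomials.

Fix a tolerance $\varepsilon$ and start from any level $z$ with $f^*-z=\varepsilon_0\ge\varepsilon$. Build the multisection at level $z$, and let $\gamma$ be the least value of $f-z$ at the points treated in Step 3. By Proposition 2,

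$$z+\tfrac34\gamma\le f^*\le z+\gamma .$$

If $\gamma\le4\varepsilon$, stop. Otherwise replace $z$ by $z+\gamma/2$ and start again.

COROLLARY 1. *This procedure encloses $f^*$ in an interval of width at most $\varepsilon$ and finds a point where $f$ attains its upper end. It uses at most*

$$C\,\bigl(1+\log_2(\varepsilon_0/\varepsilon)\bigr)\,\Lambda^d\,N_{\rm cov}(\varepsilon)$$

*Taylor expansions of order $q$, and as many linear programs (2).*

*Proof.* Each change of level at least halves $f^*-z$, and leaves it at least $\gamma/4>\varepsilon$. So there are at most $1+\log_2(\varepsilon_0/\varepsilon)$ rounds. Since $I$ is nonincreasing, each round executes Step 3 at most $CI(\varepsilon)$ times. Apply Proposition 1. ∎

### 5.2. THE OPTIMAL ORDER OF CONVERGENCE

COROLLARY 2. *For every $f$ analytic near $X$ there is a rational number $\mu\ge0$, independent of $k$, such that $N_{\rm cov}(\varepsilon)$, $N(\varepsilon)$ and $N_{\rm alg}(\varepsilon)$ are all $\varepsilon^{-\mu+o(1)}$ as $\varepsilon\to0$.*

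*Proof.* By its definition, $1/v$ is a globally subanalytic function of $(x,\varepsilon)$. By the theorem of Comte, Lion and Rolin [5], a finite integral of such a function is a polynomial in globally subanalytic functions of the parameter and in their logarithms. Near $0$, these functions of one variable have convergent Puiseux expansions. Hence $I(\varepsilon)$ is asymptotic to a positive multiple of $\varepsilon^{-\mu}|\ln\varepsilon|^j$, with $\mu$ rational and $j\in\mathbb N$. Since $I\ge1$ we have $\mu\ge0$. Theorem 1 gives the result. ∎

Thus, once the boxes are well chosen, neither a fixed number of extra centers nor a higher fixed order improves the exponent reached by the mean value form.

## 6. Conclusion

For analytic functions and the bounds (C1)–(C3), the best decomposition of a box is determined locally, up to logarithmic factors. One linear program gives the shape of the box at each point, and the stability of its solution makes these boxes compatible. For some polynomials every bisection tree has a worse order of convergence, so no rule for selecting cutting points or directions can replace this multisection.

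Two questions remain. The ratio between the exponents of the best bisection tree and of the best multisection can be of order $\log d$ at least. By [13] it is at most $(d+1)/3$ for $d\ge3$, and we do not know its true growth for analytic functions. Also, our constants grow at least exponentially with $d$, and the practical efficiency of the algorithm has not been tested.
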